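# THE ORDER OF BLACKWELL OPTIMALITY FOR ANALYTIC CONTROL-AFFINE DIFFUSION PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

Blackwell optimal policies for a controlled diffusion in $\mathbb R^n$ are obtained from $m$-discount optimal policies by letting $m\to\infty$. We ask whether a finite $m$, depending only on $n$, is enough. We consider uniformly elliptic, Lyapunov stable models with real analytic data that satisfy polynomial growth conditions. The drift and the reward are affine in the control, and each nonzero linear functional has a unique maximizer on the compact control set. For this class the answer is affirmative. The least sufficient order $m^*(n)$ satisfies $m^*(1)=0$, $m^*(2)=2$, and $m^*(n)=2^{2^{\Theta(n)}}$. No such bound exists for smooth rewards on the line, or for analytic models in the plane with three actions.

*Keywords:* Controlled diffusions; sensitive discount optimality; Blackwell optimality; ideals of differential operators; Petri nets

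2020 Mathematics Subject Classification: Primary 93E20; 60J60

## 1. Introduction

The sensitive discount criteria rank policies by the successive coefficients in the Laurent series of the discounted reward. The order $m=-1$ gives average optimality, $m=0$ gives bias optimality, and each further order breaks some of the remaining ties. Jasso-Fuentes and Hernández-Lerma [16] developed this theory for diffusions in $\mathbb R^n$. They reach Blackwell optimality through an infinite sequence of nested Hamilton–Jacobi–Bellman (HJB) equations. Our question is how many of these equations are needed.

For a decision process with $N$ states and finitely many actions, which is the setting of Blackwell [5], Veinott [22] showed that $N$-discount optimality implies Blackwell optimality. Allamigeon et al. [1] have recently obtained bounds of order $\sqrt N$ for restricted classes of finite models. The criteria have also been studied for denumerable continuous-time chains [20] and for diffusions in a compact interval [21]. Bounds that count states give no information in these settings, and we know of no earlier bound for diffusions in terms of the dimension.

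We consider systems and reward rates of the form

$$\mathrm dx(t)=\Big[b_0(x(t))+\sum_{i=1}^q u_i(t)b_i(x(t))\Big]\mathrm dt+\sigma(x(t))\,\mathrm dB(t),\qquad r(x,u)=r_0(x)+\sum_{i=1}^q u_ir_i(x).\tag{1.1}$$

To the hypotheses of [16] we add a growth condition, analyticity of the data, and a strict convexity condition on the control set (Assumptions 2.2 and 2.3). The last condition always holds when the control is scalar. Let $m^*(n)$ be the least $m\ge-1$ such that $m$-discount optimality implies Blackwell optimality in every such model on $\mathbb R^n$. As in [16], both criteria refer to stationary policies. We prove that $m^*(1)=0$, $m^*(2)=2$, and

$$2^{2^{\lfloor (n-12)/26\rfloor}}\le m^*(n)\le 2^{2^n}-2,$$

where the upper bound holds for all $n$ and the lower bound for $n\ge38$. For the linear systems in this class the exact order is $n-1$.

The proofs use several ideas from other subjects. Chains of polynomial ideals generated by a derivation were bounded by Novikov and Yakovenko [19]. We need a noncommutative chain, and we bound it by the Hilbert function method of Dubé [11]; see Chistov and Grigoriev [9] for related bounds on differential operators. We pass from the wave equation to the heat equation in the manner of Cheeger, Gromov, and Taylor [8]. The lower bound combines the counting construction of Lipton [17] (see also [18]) with the complexification device of Drummond and Gardiner [10].

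Section 2 contains the assumptions and some known facts. In Section 3 we describe $m$-discount optimality by switching functions. In Section 4 we attach an index to the system and bound it in terms of $n$. Section 5 shows that this index bounds the order needed for Blackwell optimality. Section 6 gives the lower bounds and two counterexamples, and Section 7 closes with some remarks.

We write $\langle x\rangle:=(1+|x|^2)^{1/2}$. 'Almost everywhere' (a.e.) refers to Lebesgue measure.

## 2. Model definition and optimality criteria

In (1.1), $B(\cdot)$ is a Brownian motion and the control takes values in $U\subset\mathbb R^q$. After a translation we may suppose that $0\in U$. Let $a:=\sigma\sigma^\top$ and

$$Lh:=b_0\cdot\nabla h+\tfrac12\operatorname{tr}(a\nabla^2h),\qquad X_ih:=b_i\cdot\nabla h,\qquad L^u:=L+\sum_{i=1}^qu_iX_i .$$

The set $\mathbb F$ of *stationary policies* consists of the Borel maps $f\colon\mathbb R^n\to U$. We write $L^f$ and $r(\cdot,f)$ for the generator and the reward rate under $f$, and $\mathrm E^f_x$ for the expectation. The semigroup of the policy $f\equiv0$ is denoted by $P_t$.

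**Assumption 2.1.** (a) *$U$ is compact, $b_0,\dots,b_q$ and $\sigma$ are Lipschitz, and $a$ is uniformly elliptic.*

(b) *There are a function $w\ge1$ in $C^2(\mathbb R^n)$, with $w(x)\to\infty$ as $|x|\to\infty$, and constants $c,d>0$ such that $L^uw\le-cw+d$ for all $u\in U$.*

(c) *$r_0,\dots,r_q$ are locally Lipschitz, and $|r(x,u)|\le Mw(x)$ on $\mathbb R^n\times U$ for some $M$.*

**Assumption 2.2.** *The function $w$ has at most polynomial growth. For some $\theta\in[0,1]$ and $C>0$, the eigenvalues of $a(x)$ lie between $C^{-1}\langle x\rangle^{2\theta}$ and $C\langle x\rangle^{2\theta}$.*

The case $\theta=0$ is that of a bounded $\sigma$. Assumptions 2.1 and 2.2 are always in force. The next assumption is used from Section 4 on.

**Assumption 2.3.** (a) *The functions $a,b_0,\dots,b_q,r_0,\dots,r_q$ are real analytic on $\mathbb R^n$.*

(b) *For each $\psi\in\mathbb R^q\setminus\{0\}$, the map $u\mapsto u\cdot\psi$ has a unique maximizer in $U$.*

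Part (b) holds for every strictly convex body and for every compact subset of $\mathbb R$.

### 2.1. Ergodicity

Let $B_w$ be the space of Borel functions $h$ with $\|h\|_w:=\sup|h|/w<\infty$. Let $\mathcal W$ be the set of $h\in B_w$ that belong to $W^{2,p}_{\rm loc}$ for every finite $p$.

Each $f\in\mathbb F$ has a unique invariant probability measure $\mu_f$. It is equivalent to Lebesgue measure, and $\mu_f(w)<\infty$ (see [2]). Moreover, for some $C,\lambda>0$ independent of $f$,

$$|\mathrm E_x^f\eta(x(t))-\mu_f(\eta)|\le C\mathrm e^{-\lambda t}\|\eta\|_ww(x)\quad\text{for all }\eta\in B_w.\tag{2.1}$$

This is a separate hypothesis in [16], but it follows from Assumption 2.1. Indeed, Aronson's lower bound [4] for the process killed outside a ball gives a minorization on each compact set, uniformly in $f$. Harris' theorem in the form of [13] then applies.

Define $G_f\eta(x):=\int_0^\infty[\mathrm E^f_x\eta(x(t))-\mu_f(\eta)]\,\mathrm dt$. By (2.1) and the interior $W^{2,p}$ estimates for the resolvent equation,

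$$G_f\eta\in\mathcal W,\qquad \mu_f(G_f\eta)=0,\qquad L^fG_f\eta=\mu_f(\eta)-\eta\quad\text{a.e.}\tag{2.2}$$

**Lemma 2.1.** *Let $h\in\mathcal W$ satisfy $L^fh=\eta+\delta$ a.e., where $\eta\in B_w$ and $\delta$ is locally bounded, with $\delta\ge0$ a.e. or $\delta\le0$ a.e. Then $\mu_f(\delta)=-\mu_f(\eta)$. If $\delta=0$ a.e., then $h=\mu_f(h)-G_f\eta$.*

*Proof.* Apply the Itô–Krylov formula up to the exit time from a ball, and let the radius tend to infinity. Since $\sup_{s\le t}|x(s)|$ has moments of all orders, dominated convergence applies to $h$ and $\eta$. Monotone convergence applies to $\delta$. Thus

$$\mathrm E^f_xh(x(t))-h(x)=\int_0^t\mathrm E_x^f(\eta+\delta)(x(s))\,\mathrm ds .$$

Integration against $\mu_f$ gives the first claim, and letting $t\to\infty$ gives the second. ∎

### 2.2. Optimality criteria

For $\alpha>0$, let $V_\alpha(x,f):=\mathrm E^f_x\int_0^\infty\mathrm e^{-\alpha t}r(x(t),f)\,\mathrm dt$.

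**Definition 2.1.** Let $m\ge-1$ be an integer. A policy $f\in\mathbb F$ is *$m$-discount optimal* if

$$\liminf_{\alpha\downarrow0}\alpha^{-m}[V_\alpha(x,f)-V_\alpha(x,f')]\ge0\quad\text{for all }f'\in\mathbb F,\ x\in\mathbb R^n.$$

It is *Blackwell optimal* if, for all $f'$ and $x$, we have $V_\alpha(x,f)\ge V_\alpha(x,f')$ on some interval $0<\alpha<\alpha^*(x,f')$.

Blackwell optimality clearly implies $m$-discount optimality for every $m$. By [16, Theorem 3.1], for small $\alpha$,

$$V_\alpha(\cdot,f)=\sum_{k\ge-1}\alpha^kh_f^k\quad\text{in }B_w,\tag{2.3}$$

where $h_f^{-1}:=\mu_f(r(\cdot,f))$, $h^0_f:=G_fr(\cdot,f)$, and $h_f^k:=-G_fh_f^{k-1}$ for $k\ge1$. By (2.2), these coefficients satisfy the Poisson equations

$$L^fh_f^0=h_f^{-1}-r(\cdot,f),\qquad L^fh^k_f=h_f^{k-1}\quad(k\ge1)\qquad\text{a.e.}\tag{2.4}$$

## 3. The switching functions

Optimal policies for (1.1) are usually discontinuous. We therefore need an almost everywhere version of the characterization in [16, Theorem 5.1], which we prove in this section.

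**Definition 3.1.** The *switching functions* of $f\in\mathbb F$ are the continuous $\mathbb R^q$-valued maps

$$\psi_f^0:=(r_i+X_ih_f^0)_{1\le i\le q},\qquad \psi_f^k:=(X_ih_f^k)_{1\le i\le q}\quad(k\ge1).$$

Given a second policy $f'$, we put $\delta_k:=(f'-f)\cdot\psi_f^k$.

**Lemma 3.1.** *Let $k\ge0$. Suppose that $\delta_j=0$ a.e. for $j<k$, and that $\delta_k\ge0$ a.e. or $\delta_k\le0$ a.e. Then, for each $x$,*

$$V_\alpha(x,f')-V_\alpha(x,f)=\alpha^{k-1}[\mu_{f'}(\delta_k)+O(\alpha)]\quad\text{as }\alpha\downarrow0 .$$

*Proof.* By (2.3) it suffices to show that $h_{f'}^j=h_f^j$ for $j\le k-2$ and that $h_{f'}^{k-1}-h_f^{k-1}=\mu_{f'}(\delta_k)$. From (2.4),

$$L^{f'}h_f^0=h_f^{-1}-r(\cdot,f')+\delta_0,\qquad L^{f'}h_f^j=h_f^{j-1}+\delta_j\quad(j\ge1).\tag{3.1}$$

The case $k=0$ follows from the first equation and Lemma 2.1.

To pass from $k$ to $k+1$, suppose that $\delta_k=0$ a.e. Then $h_{f'}^{k-1}=h_f^{k-1}$, and so $L^{f'}(h_f^k-h_{f'}^k)=0$. By Lemma 2.1, $h^k_f-h^k_{f'}$ is the constant $\mu_{f'}(h^k_f)$. The same lemma, applied to (3.1) with $j=k+1$, shows that this constant is $-\mu_{f'}(\delta_{k+1})$. ∎

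**Proposition 3.1.** *A policy $f$ is $m$-discount optimal if and only if, for a.e. $x$, the action $f(x)$ lexicographically maximizes*

$$\big(u\cdot\psi_f^0(x),\dots,u\cdot\psi_f^{m+1}(x)\big)\quad\text{over }u\in U.\tag{3.2}$$

*Proof.* Suppose that $f$ has this property, and let $f'\in\mathbb F$. Let $k\le m+1$ be the first index for which $\delta_k$ is not a.e. zero, and take $k=m+1$ if there is none. Then $\delta_k\le0$ a.e., and Lemma 3.1 gives the inequality in Definition 2.1.

Conversely, repeated use of the measurable maximum theorem yields an $f'\in\mathbb F$ that maximizes (3.2) at every $x$. Suppose that $f$ fails to do so on a set of positive measure. Then the first $\delta_k$ that is not a.e. zero has $k\le m+1$ and is nonnegative a.e. Hence $\mu_{f'}(\delta_k)>0$, and by Lemma 3.1 the policy $f$ is not $m$-discount optimal. ∎

## 4. The index of the control system

Let $K$ be the field of fractions of the ring of real analytic functions on $\mathbb R^n$. Let $\mathcal D$ be the ring of linear differential operators with coefficients in $K$. It is left Noetherian, because its associated graded ring is a polynomial ring over $K$. For $j\ge1$, let $I_j$ be the left ideal generated by

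$$X_iL^l,\qquad 1\le i\le q,\quad 0\le l<j .$$

**Definition 4.1.** The *index* $\nu$ of the system is the least $j\ge1$ with $I_{j+1}=I_j$.

The index does not depend on the reward. Since $I_\nu L\subset I_{\nu+1}=I_\nu$, we have

$$X_iL^l\in I_\nu\quad\text{for all }i\text{ and all }l\ge0.\tag{4.1}$$

To bound $\nu$ we use the polynomials $\beta_{e,l}(t):=\binom{t-l+e}{e}$, where $e,l\ge0$.

**Lemma 4.1.** *There are integers $s_n\le2^{2^n}-1$ and $e_0\ge e_1\ge\dots\ge e_{s_n-1}\ge0$ such that*

$$p(t):=\binom{t+n+1}{n}-1=\sum_{l=0}^{s_n-1}\beta_{e_l,l}(t).$$

*Moreover, we can take $s_1=1$ and $s_2=3$.*

*Proof.* We start from $p=\sum_{e=1}^n\beta_{e,0}$ and use Pascal's rule $\beta_{e,l}=\beta_{e,l+1}+\beta_{e-1,l}$, where $\beta_{-1,l}:=0$. We treat the degrees $e=n,n-1,\dots,0$ in turn.

Suppose that the terms of degree greater than $e$ have the second indices $0,\dots,\tau-1$. Suppose also that there are $k$ terms of degree $e$, all with second index at most $\tau$. Raise these indices to $\tau,\dots,\tau'-1$, where $\tau':=\tau+k$. This creates at most $\tau'(\tau'-1)$ terms of degree $e-1$, all with second index below $\tau'$. There is at most one original term of that degree. Hence the next value of $\tau'$ is at most $\tau'^2+1$.

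The first value of $\tau'$ is $1$, and $(2^{2^j}-1)^2+1\le2^{2^{j+1}}-1$ for $j\ge0$. This gives the bound. Finally, $p=\beta_{1,0}$ for $n=1$, and $p=\beta_{2,0}+\beta_{1,1}+\beta_{0,2}$ for $n=2$. ∎

We also need Macaulay's theorem [6, Theorem 4.2.10], in the following form. Let $H$ be the Hilbert function of a polynomial ring, in any number of variables, modulo a homogeneous ideal. If $t\ge s\ge1$ and $H(t)=\sum_{l<s}\beta_{e_l,l}(t)$ with $e_0\ge\dots\ge e_{s-1}\ge0$, then $H(t+1)\le\sum_{l<s}\beta_{e_l,l}(t+1)$.

**Theorem 4.1.** *Under Assumption 2.3(a), $\nu\le s_n$, whatever the number $q$ of inputs.*

*Proof.* Write $[P,L]:=PL-LP$, and put $D_{i,0}:=X_i$ and $D_{i,j+1}:=[D_{i,j},L]$. The operator $D_{i,j}$ has order at most $j+1$ and annihilates constants. Since $D_{i,j}=\sum_l\binom jl(-L)^{j-l}X_iL^l$, the ideal $I_j$ is also generated by the $D_{i,l}$ with $l<j$. Put also $D_{q+l,0}:=\partial_l$ for $1\le l\le n$.

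*Step 1: labels.* A *label* is a triple $(j,i,\gamma)$ such that $D_{i,j}$ is defined and $\gamma$ is a multi-index. Its operator is $\partial^\gamma D_{i,j}$ and its weight is $j+|\gamma|$. We place the labels with $i\le q$ before those with $i>q$. Within each of these two groups we order the labels lexicographically by $(j,i,|\gamma|,\gamma)$.

A label of weight at most $t$ is *$t$-redundant* if its operator is a left $K$-linear combination of the operators of earlier labels of weight at most $t$. The labels of weight at most $t$ span the space of operators of order at most $t+1$ that annihilate constants. This space has dimension $p(t)$. Therefore exactly $p(t)$ of these labels are not $t$-redundant.

Suppose that $(j,i,\gamma)$ is $t$-redundant. We claim that the following labels are $(t+1)$-redundant:

- $(j,i,\gamma)$;
- $(j,i,\gamma+1_l)$, where $1_l$ is the $l$th unit multi-index;
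- $(j+1,i,\gamma)$, provided that $i\le q$.

The first case is obvious. For the second, compose the linear relation on the left with $\partial_l$ and use Leibniz' rule. For the third, apply $[\,\cdot\,,L]$ to the relation, all of whose labels $(j',i',\gamma')$ have $i'\le q$ and $j'\le j$. For $g\in K$,

$$[g\partial^{\gamma'}D_{i',j'},L]=g\partial^{\gamma'}D_{i',j'+1}+[g\partial^{\gamma'},L]\,D_{i',j'} .$$

The commutator on the right has order at most $|\gamma'|+1$. So the last term involves only labels of weight at most $t+1$ and first entry at most $j$, and these precede $(j+1,i,\gamma)$. The shift $j'\mapsto j'+1$ preserves the order of labels. This proves the claim.

*Step 2: a monomial ideal.* For each $i\le q+n$ take a block of commuting variables $y_{i,0},\dots,y_{i,n}$, together with a further variable $z_i$ if $i\le q$. To a label and an integer $t\ge\max(1,j+|\gamma|)$ associate the monomial

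$$y_{i,0}^{\,t-j-|\gamma|}\,y_{i,1}^{\gamma_1}\cdots y_{i,n}^{\gamma_n}\,z_i^{\,j}$$

of degree $t$. Every nonconstant monomial in a single block arises exactly once.

Let $J$ be spanned by the monomials that involve at least two blocks and by the monomials of degree $t\ge1$ whose labels are $t$-redundant. By Step 1, $J$ is an ideal, and the quotient has Hilbert function $p(t)$ for $t\ge1$.

Fix $t\ge s_n$. Let $J'\subset J$ be the ideal generated by the monomials of $J$ of degree at most $t$, and let $H'$ be the Hilbert function of its quotient. Then $H'(t)=p(t)$. By Macaulay's theorem and Lemma 4.1, $H'(t+1)\le p(t+1)$. Thus $J'$ and $J$ agree in degree $t+1$. It follows that $J$ is generated by monomials of degree at most $s_n$.

*Step 3: conclusion.* Fix $i\le q$. Since $D_{i,\nu}\in I_\nu$, the label $(\nu,i,0)$ is $t$-redundant for large $t$. Its monomial $y_{i,0}^{t-\nu}z_i^\nu$ is divisible by a generator $y_{i,0}^kz_i^j$ of $J$ with $j\le s_n$. Hence $y_{i,0}^kz_i^{s_n}\in J$.

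This means that $D_{i,s_n}$ lies in the left ideal generated by $I_{s_n}$ and the $D_{i',s_n}$ with $i'<i$. Induction on $i$ gives $I_{s_n+1}=I_{s_n}$. ∎

## 5. Blackwell optimality

Assumption 2.3 holds throughout this section. We shall show that a tie that survives long enough on a set of positive measure forces the following degeneracy.

**Definition 5.1.** An analytic function $\phi$ is *decoupled* if $X_iL^j\phi\equiv0$ for all $1\le i\le q$ and $j\ge0$. The *model* is decoupled if $r_1=\dots=r_q=0$ and $r_0$ is decoupled.

This is the analogue for diffusions of the output invariance condition of nonlinear control theory [15].

The functions $h_f^k$ need not be $C^2$, whereas (4.1) involves derivatives of very high order. To overcome this we use the pointwise regularity theorem of Calderón and Zygmund [7], in the following special case. Let $h\in W^{2,p}_{\rm loc}$ for all finite $p$, and let $l\ge0$ be an integer. Suppose that, a.e. near $0$, $Lh$ equals a polynomial plus $O(|x|^{l+1/2})$. Then there is a polynomial $Q$ with

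$$|h-Q|+|x|\,|\nabla(h-Q)|=O(|x|^{l+5/2}).\tag{5.1}$$

**Proposition 5.1.** *Suppose that, for some $f\in\mathbb F$, the set $Z:=\{\psi_f^0=\dots=\psi_f^\nu=0\}$ has positive measure. Then the model is decoupled. If $r_1=\dots=r_q=0$, the same holds with $\nu-1$ in place of $\nu$.*

*Proof.* Take a Lebesgue density point of $Z$ as the origin, and drop the subscript $f$. By (2.4),

$$Lh^k=\eta^k-f\cdot\psi^k\quad\text{a.e.},\tag{5.2}$$

where $\eta^0:=h^{-1}-r_0$ and $\eta^k:=h^{k-1}$ for $k\ge1$. Say that a function has an *expansion of order $l$* if it equals a polynomial plus $O(|x|^{l+1/2})$.

We show by induction on $k\le\nu$ that $h^k$ and $\nabla h^k$ have expansions of all orders. At stage $k$ we already know that $\eta^k$ has such expansions. By Sobolev embedding, $\nabla h^k$ has an expansion of order $0$.

Suppose that $\nabla h^k$ has an expansion of order $l$. Then $\psi^k=P+O(|x|^{l+1/2})$, where $P$ is a polynomial map of degree at most $l$. If $P\ne0$, its lowest homogeneous part shows that $\psi^k$ has no zeros near $0$ in some open cone. This is impossible at a density point of $Z$. Therefore

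$$\psi^k=O(|x|^{l+1/2}).\tag{5.3}$$

Since $f$ is bounded, (5.2) gives $Lh^k=\eta^k+O(|x|^{l+1/2})$. Hence (5.1) holds for $h^k$, and $\nabla h^k$ has an expansion of order $l+1$. This completes the induction.

Thus $h^k$ has a formal Taylor series $\hat h^k$, and the series of $\nabla h^k$ is $\nabla\hat h^k$. We claim that $L\hat h^k$ is the series of $\eta^k$. With $Q$ as in (5.1),

$$L(h^k-Q)=\eta^k-LQ+O(|x|^{l+1/2}).$$

Integrate against $\varphi(x/\varepsilon)$, where $\varphi$ is a test function. After two integrations by parts, the left side is $O(\varepsilon^{n+l+1/2})$. As $\varphi$ is arbitrary, the Taylor polynomial of degree $l$ of $\eta^k-LQ$ vanishes. Since $l$ is arbitrary, the claim follows.

Together with (5.3), this gives the identities of formal power series

$$L\hat h^0=h^{-1}-r_0,\qquad X_i\hat h^0=-r_i,\qquad L\hat h^k=\hat h^{k-1},\qquad X_i\hat h^k=0\qquad(1\le k\le\nu).$$

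Taylor expansion embeds $K$, as a differential field, in the field of fractions of the formal power series ring. The latter field is therefore a left $\mathcal D$-module. The annihilator of $\hat h^\nu$ is a left ideal that contains $X_iL^l$ for $l<\nu$. By (4.1) it contains $X_iL^l$ for every $l$.

The choice $l=\nu$ shows that $r_i$ has zero Taylor series. The choice $l=\nu+1+j$ shows the same for $X_iL^jr_0$. By analyticity, all these functions vanish on $\mathbb R^n$.

If $r_1=\dots=r_q=0$ from the start, then $X_i\hat h^0=0$, and we argue with $\hat h^{\nu-1}$ instead. ∎

Decoupling says that $t\mapsto X_iP_tr_0(x)$ has zero Taylor series at $t=0$. Heat semigroups are not in general analytic at $t=0$, so a further argument is needed to conclude that the control has no effect.

**Proposition 5.2.** *If the model is decoupled, then $V_\alpha(x,f)$ does not depend on $f$.*

*Proof.* Let $\phi$ be any decoupled function of polynomial growth. We first show that $X_iP_t\phi=0$ for $0<t<t_0$, where $t_0$ does not depend on $\phi$.

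*Step 1: the wave equation in a ball.* Put $|\xi|_a^2:=\frac12\xi^\top a\xi$ and $\ell(x):=\kappa\int_1^{\langle x\rangle}t^{-\theta}\mathrm dt$, with $\kappa>0$ so small that $|\nabla\ell|_a\le1$. Then $\langle x\rangle^{1-\theta}\le1+\ell/\kappa$ and $\langle x\rangle\le\mathrm e^{\ell/\kappa}$.

Write $L=\frac12\operatorname{div}(a\nabla)+\tilde b\cdot\nabla$. The Lipschitz conditions give $|\tilde b|\le C\langle x\rangle$. By Assumption 2.2, there is a constant $C_1>0$ such that, for all $R\ge1$,

$$|\tilde b\cdot\xi|\le C_1R\,|\xi|_a\quad\text{on the ball }\Omega_R:=\{\ell<R\}.$$

Let $Y(s,x)$ be the finite energy solution of $Y_{ss}=LY$ on $\mathbb R\times\Omega_R$ with zero boundary values, $Y(0)=0$, and $Y_s(0)=\phi$. Its energy $\mathcal E:=\int(Y_s^2+|\nabla Y|_a^2)\,\mathrm dx$ satisfies

$$|\mathcal E'|=2\Big|\int Y_s\,\tilde b\cdot\nabla Y\,\mathrm dx\Big|\le C_1R\,\mathcal E .$$

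Hence, for a constant $C_\phi$ independent of $R$,

$$\|Y_s(s)\|_{L^2(\Omega_R)}\le\exp(C_1R|s|+C_\phi R).\tag{5.4}$$

Let $P_t^R$ be the semigroup of $L$ killed outside $\Omega_R$. The Weierstrass formula [3, Section 3.14] reads

$$P_t^R\phi=(4\pi t)^{-1/2}\int_{\mathbb R}\mathrm e^{-s^2/4t}\,Y_s(s)\,\mathrm ds.\tag{5.5}$$

*Step 2: $X_iY$ vanishes in $\Gamma:=\{|s|+\ell(x)<R\}$.* By the Cauchy–Kovalevskaya theorem and local uniqueness, $Y$ is analytic near $\{0\}\times\Omega_R$.

We now use Hörmander's theorem [14]. For an operator of real principal type with analytic coefficients, the analytic wave front set of a solution of the homogeneous equation is a union of null bicharacteristics. Along a null bicharacteristic of $\partial_s^2-L$ we may use $s$ as the parameter, and $|\mathrm d\ell/\mathrm ds|\le|\nabla\ell|_a\le1$. So every such curve through a point of $\Gamma$ reaches $s=0$ inside $\Gamma$. Therefore $Y$ is analytic in $\Gamma$.

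At $s=0$, the even $s$-derivatives of $X_iY$ are zero, and the odd ones are $X_iL^j\phi=0$. It follows that $X_iY=0$ in $\Gamma$.

*Step 3: letting $R\to\infty$.* Let $\varphi$ be a test function, and take $R$ so large that its support lies in $\Omega_{R/2}$. When we pair (5.5) with $X_i^*\varphi$, only $|s|\ge R/2$ contributes. By (5.4),

$$\Big|\int P_t^R\phi\;X_i^*\varphi\,\mathrm dx\Big|\le C_{t,\varphi}\int_{|s|\ge R/2}\exp\Big(-\frac{s^2}{4t}+2C_1s^2+2C_\phi|s|\Big)\mathrm ds .$$

For $t<t_0:=1/(8C_1)$ the right side tends to $0$. Also $P_t^R\phi\to P_t\phi$ pointwise, and $|P^R_t\phi|\le P_t|\phi|$. Hence $X_iP_t\phi=0$ for $0<t<t_0$.

*Step 4: iteration.* For $t>0$, the function $P_t\phi$ is a smooth solution of a parabolic equation with analytic coefficients, so it is analytic in $x$ (see [12]). It has polynomial growth, locally uniformly in $t\ge0$. For $0<t<t_0$ we have $X_iL^jP_t\phi=\partial_t^jX_iP_t\phi=0$. Thus $P_{t_0/2}\phi$ is again decoupled. Iterating, we obtain $X_iP_t\phi=0$ for all $t>0$.

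Now take $\phi=r_0$. Then $\partial_tP_tr_0=L^uP_tr_0$ for every $u\in U$. Itô's formula for $s\mapsto P_{t-s}r_0(x(s))$ gives $\mathrm E_x^fr_0(x(t))=P_tr_0(x)$ for every $f\in\mathbb F$. ∎

We can now prove the main result.

**Theorem 5.1.** *Suppose that Assumptions 2.1, 2.2, and 2.3 hold, and let $m\ge\nu-1$. Then a policy is $m$-discount optimal if and only if it is Blackwell optimal. Moreover,*

(i) *if the model is decoupled, all policies have the same discounted reward;*

(ii) *otherwise, any two $m$-discount optimal policies coincide a.e.*

*If $r_1=\dots=r_q=0$, the same holds for $m\ge\nu-2$.*

*Proof.* The decoupled case follows from Proposition 5.2. Suppose that the model is not decoupled, and let $f$ be $m$-discount optimal.

By Proposition 5.1, for a.e. $x$ there is a first index $j=j(x)\le m+1$ with $\psi_f^j(x)\ne0$. By Proposition 3.1 and Assumption 2.3(b), $f(x)$ is the unique maximizer of $u\cdot\psi_f^j(x)$ for a.e. $x$.

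Let $f'\in\mathbb F$. If $f'=f$ a.e., the two policies have the same discounted reward. Otherwise, $\delta_{j(x)}(x)<0$ on a set of positive measure. So there is a first $k\le m+1$ such that $\delta_k$ is not a.e. zero, and $\delta_k\le0$ a.e. by Proposition 3.1. Lemma 3.1 now gives

$$\lim_{\alpha\downarrow0}\alpha^{1-k}[V_\alpha(x,f')-V_\alpha(x,f)]=\mu_{f'}(\delta_k)<0\quad\text{for every }x.$$

Hence $f$ is Blackwell optimal. Since $k-1\le m$, the policy $f'$ is not $m$-discount optimal, which proves (ii). ∎

**Corollary 5.1.** *Under Assumptions 2.1, 2.2, and 2.3,*

(i) *$(s_n-1)$-discount optimality implies Blackwell optimality, so that $m^*(n)\le s_n-1\le2^{2^n}-2$;*

(ii) *if $b_0$ is affine and $b_1,\dots,b_q,\sigma$ are constant, then $(n-1)$-discount optimality implies Blackwell optimality.*

*Proof.* Part (i) follows from Theorems 4.1 and 5.1. In (ii), let $A$ be the linear part of $b_0$. Then $D_{i,j}=(A^jb_i)\cdot\nabla$. So $\nu$ is the first $j\ge1$ for which the span of $\{A^lb_i: 1\le i\le q,\ l<j\}$ is invariant under $A$. This is the controllability index, which is at most $n$. ∎

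## 6. Examples

All our lower bounds on $m^*(n)$ come from the following lemma. In it, and in Subsections 6.1 and 6.2, we take $q=1$, $U=[0,1]$, and $X:=X_1$.

**Lemma 6.1.** *Suppose that the dynamics satisfy Assumptions 2.1, 2.2, and 2.3. Let $N\ge0$, and let $\phi$ be analytic, with $L^j\phi,\,XL^j\phi\in B_w$ for $j\le N+1$. Suppose that*

$$XL^j\phi\equiv0\quad(j<N),\qquad XL^N\phi\not\equiv0 .$$

*For the reward rate $r(\cdot,u):=-L^uL^N\phi$, every policy is $(N-1)$-discount optimal, but not every policy is Blackwell optimal. In particular, $m^*(n)\ge N$.*

*Proof.* For every $f\in\mathbb F$ we have $L^fL^N\phi=-r(\cdot,f)$, and $L^fL^j\phi=L^{j+1}\phi$ for $j<N$. Lemma 2.1 gives $h_f^{-1}=0$ and $\mu_f(L^j\phi)=0$ for $1\le j\le N$. It then gives $h_f^k=L^{N-k}\phi$ for $0\le k<N$. These coefficients do not depend on $f$, so every policy is $(N-1)$-discount optimal by (2.3).

Since $r_1=-XL^N\phi\not\equiv0$, the model is not decoupled. By Theorem 5.1(ii), the constant policies $0$ and $1$ are not both Blackwell optimal. ∎

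### 6.1. Linear systems and low dimensions

**Proposition 6.1.** *We have $m^*(1)=0$ and $m^*(2)=2$. For every $n$, the order $n-1$ in Corollary 5.1(ii) cannot be lowered.*

*Proof.* Take

$$L=\Delta-x_1\partial_1+\sum_{i=2}^n(x_{i-1}-x_i)\partial_i,\qquad X=\partial_1,\qquad\phi=x_n .$$

The drift matrix is stable, so there is a quadratic Lyapunov function. Lemma 6.1 applies with $N=n-1$. This proves the last claim and shows that $m^*(1)\ge0$.

In the plane, take $X=\partial_y$, $\phi=x$, and

$$L=(2+\sin y)\partial_x^2+\partial_y^2+(\sin x-x)\partial_x-y\partial_y ,$$

with $w$ a large power of $1+x^2+y^2$. Then $X\phi=XL\phi=0$ and $XL^2\phi=-\sin x\cos y$. Hence $m^*(2)\ge2$.

The upper bounds follow from Corollary 5.1(i), since $s_1=1$ and $s_2=3$. ∎

### 6.2. A doubly exponential lower bound

We first build a reaction network, that is, a Petri net, by a variant of Lipton's repeated squaring [17]. A *configuration* is a finite multiset of species. A reaction $\mathsf{ab}\to\mathsf{cd}$ replaces one copy each of $\mathsf a$ and $\mathsf b$ by one copy each of $\mathsf c$ and $\mathsf d$. Capital letters denote *control* species. Our configurations contain exactly one control particle.

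Fix $k\ge1$ and let $N_j:=2^{2^j}$. Level $0$ has six species and the reactions

$$\mathsf S_0\mathsf c_0\to\mathsf T_0\mathsf c_1,\qquad\mathsf S_0\mathsf c_1\to\mathsf T_0\mathsf c_2,\qquad\mathsf S_0\mathsf c_2\to\mathsf F_0\mathsf c_0 .$$

It is *at rest* if its noncontrol particles consist of one $\mathsf c_0$.

For $1\le j\le k$, level $j$ has the thirteen species

$$\mathsf S_j,\mathsf T_j,\mathsf F_j,\mathsf A_j,\mathsf B_j,\mathsf C_j,\mathsf D_j,\qquad\mathsf g_j,\mathsf g_j',\mathsf y_j,\mathsf y_j',\mathsf v_j,\mathsf v_j' .$$

It is *at rest* if its noncontrol particles consist of one $\mathsf g_j$ and $N_{j-1}$ copies each of $\mathsf y_j$ and $\mathsf v_j$. Its reactions are

$$\begin{aligned}
&\text{(a)}\ \ \mathsf S_j\mathsf y_j\to\mathsf T_j\mathsf y_j'; &&\text{(b)}\ \ \mathsf S_j\mathsf g_j\to\mathsf S_{j-1}\mathsf g_j;\\
&\text{(c)}\ \ \mathsf T_{j-1}\mathsf g_j\to\mathsf A_j\mathsf g_j,\quad \mathsf A_j\mathsf y_j'\to\mathsf S_{j-1}\mathsf y_j; &&\text{(d)}\ \ \mathsf F_{j-1}\mathsf g_j\to\mathsf B_j\mathsf g_j;\\
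&\text{(e)}\ \ \mathsf B_j\mathsf v_j\to\mathsf S_j\mathsf v_j',\quad \mathsf B_j\mathsf v_j\to\mathsf C_j\mathsf v_j'; &&\text{(f)}\ \ \mathsf C_j\mathsf g_j\to\mathsf S_{j-1}\mathsf g_j';\\
&\text{(g)}\ \ \mathsf T_{j-1}\mathsf g_j'\to\mathsf D_j\mathsf g_j',\quad \mathsf D_j\mathsf v_j'\to\mathsf S_{j-1}\mathsf v_j; &&\text{(h)}\ \ \mathsf F_{j-1}\mathsf g_j'\to\mathsf F_j\mathsf g_j .
\end{aligned}$$

**Lemma 6.2.** *Start with the control particle at $\mathsf S_j$ and levels $0,\dots,j$ at rest. Allow the reactions of these levels and the move $\mathsf T_j\to\mathsf S_j$, called a $j$-tick. Then $\mathsf F_j$ can be reached. Whenever it is reached, exactly $N_j$ $j$-ticks have occurred and levels $0,\dots,j$ are at rest.*

*Proof.* The case $j=0$ is clear. Let $j\ge1$, and call the part of a run from a use of (b) or (f) to the next appearance of $\mathsf F_{j-1}$ a *call*.

During a call, level $j$ can act only when the control particle reaches $\mathsf T_{j-1}$. It must then use the pair (c) if the call began with (b), and the pair (g) if it began with (f). Either pair acts on the lower levels as a $(j-1)$-tick. The pair (c) unprimes one $\mathsf y_j'$, and the pair (g) unprimes one $\mathsf v_j'$.

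By the induction hypothesis, a completed call makes exactly $N_{j-1}$ such ticks and returns the lower levels to rest. The total number of $\mathsf y_j$ and $\mathsf y_j'$ is always $N_{j-1}$. So a call begun by (b) can be completed if and only if all these particles are primed at its start, and it ends with none of them primed. The same holds for (f) and the particles $\mathsf v_j,\mathsf v_j'$.

Consequently, each round from $\mathsf S_j$ to $\mathsf B_j$ contains exactly $N_{j-1}$ uses of (a), each followed by a $j$-tick. After each round, (e) primes one $\mathsf v_j$. The species $\mathsf F_j$ arises only from a call begun by (f), and this call can be completed if and only if exactly $N_{j-1}$ rounds have taken place. The number of $j$-ticks is then $N_{j-1}^2=N_j$, and (h) leaves level $j$ at rest. ∎

**Theorem 6.1.** *If $k\ge1$ and $n\ge26k+12$, then $m^*(n)\ge2^{2^k}$. This is witnessed by a model with linear drift, one additive scalar control, a quadratic polynomial matrix $a$, and a polynomial reward rate.*

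*Proof.* Take levels $0,\dots,k$ and add the reaction $\mathsf T_k\mathsf g_k\to\mathsf S_k\mathsf g_k$, which performs the $k$-ticks. There are $13k+6$ species. Start from $\mathsf S_k$ with all levels at rest, and let $N$ be the least number of reactions that produces $\mathsf F_k$. By Lemma 6.2, $2^{2^k}\le N<\infty$.

Identify $\mathbb R^n$ with $\mathbb C^{13k+6}\times\mathbb R^{n-26k-12}$, with one complex coordinate $z_{\mathsf a}$ for each species $\mathsf a$. Configurations then correspond to monomials in $z$. Let $\Phi$ be the monomial of the initial configuration, and let $\rho$ be its degree. Define

$$\Lambda:=\sum_{\mathsf{ab}\to\mathsf{cd}}z_{\mathsf c}z_{\mathsf d}\,\frac{\partial^2}{\partial z_{\mathsf a}\partial z_{\mathsf b}} .$$

The polynomial $\Lambda^j\Phi$ is a combination, with positive coefficients, of the monomials of the configurations reachable in exactly $j$ reactions. So it is independent of $z_{\mathsf F_k}$ for $j<N$, and it depends on $z_{\mathsf F_k}$ for $j=N$.

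Let $\bar\Lambda$ be the complex conjugate operator. Then $\Lambda+\bar\Lambda=\operatorname{tr}(Q(x)\nabla^2)$, where $Q$ is a real symmetric matrix of quadratic forms. Choose $\varepsilon>0$ so that the operator norm of $\varepsilon Q(x)$ is at most $|x|^2/2$. Put

$$L:=\langle x\rangle^2\Delta+\varepsilon(\Lambda+\bar\Lambda)-\omega\,x\cdot\nabla,\qquad X:=\frac{\partial}{\partial\operatorname{Re}z_{\mathsf F_k}},\qquad w:=\langle x\rangle^{\rho}.$$

The eigenvalues of $a=2(\langle x\rangle^2I+\varepsilon Q)$ lie between $\langle x\rangle^2$ and $3\langle x\rangle^2$. The matrix $\sigma:=a^{1/2}$ is Lipschitz, because $\sigma\,\partial_l\sigma+(\partial_l\sigma)\sigma=\partial_la=O(|x|)$ and $\sigma\ge\langle x\rangle I$. Moreover,

$$L^uw\le\big(C-\omega\rho|x|^2/\langle x\rangle^2\big)w,$$

with $C$ independent of $\omega$. For large $\omega$, the dynamics therefore satisfy all our assumptions, with $\theta=1$.

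The operators $\Delta$ and $\bar\Lambda$ annihilate holomorphic polynomials in $z$. On homogeneous ones of degree $\rho$, the operator $L$ thus acts as $\varepsilon\Lambda-\omega\rho$. For $\phi:=\operatorname{Re}\Phi$ we get

$$XL^j\phi=\operatorname{Re}\frac{\partial}{\partial z_{\mathsf F_k}}(\varepsilon\Lambda-\omega\rho)^j\Phi .$$

This vanishes for $j<N$. For $j=N$ it equals $\varepsilon^N\operatorname{Re}(\partial\Lambda^N\Phi/\partial z_{\mathsf F_k})$, which is positive at $z=(1,\dots,1)$. All the functions $L^j\phi$ and $XL^j\phi$ are polynomials of degree at most $\rho$, so Lemma 6.1 applies. ∎

### 6.3. The role of Assumption 2.3

**Proposition 6.2.** *For each $m\ge0$, each of the following classes contains a model that satisfies Assumptions 2.1 and 2.2 and has an $m$-discount optimal policy that is not $(m+1)$-discount optimal:*

(i) *linear systems on $\mathbb R$ with $U=[0,1]$ and a $C^\infty$ reward rate;*

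(ii) *linear systems on $\mathbb R^2$ with three actions and an analytic reward rate.*

*Proof.* In each case we find an $m$-discount optimal policy $f$ and a policy $f'$ such that $\delta_0=\dots=\delta_{m+1}=0$, while $\delta_{m+2}$ is nonpositive and not a.e. zero. By Lemma 3.1, $f'$ then has the required property. In both cases $w$ is quadratic.

(i) Let $L^u=\partial^2+(u-x)\partial$. Take a smooth $\chi$ with $\chi'>0$ on $(0,1)$ and $\chi'=0$ elsewhere. Put

$$r(\cdot,u):=-L^uL^{m+1}\chi-u\chi',\qquad f\equiv0 .$$

By Lemma 2.1, $h_f^k=L^{m+1-k}\chi$ up to a constant for $0\le k\le m+1$, and $h_f^{m+2}=-G_f\chi$. Hence $\psi_f^0=-\chi'$, and $\psi_f^0,\dots,\psi_f^{m+1}$ vanish outside $(0,1)$. By Proposition 3.1, $f$ is $m$-discount optimal.

The Ornstein–Uhlenbeck semigroup satisfies $\partial P_t=\mathrm e^{-t}P_t\partial$. Therefore

$$\psi_f^{m+2}=-\int_0^\infty\mathrm e^{-t}P_t\chi'\,\mathrm dt<0\quad\text{everywhere}.$$

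Take $f':=\mathbf 1_{\{x<0\}}$.

(ii) Let $U=\{(0,0),(1,0),(0,1)\}$ and $L^u=\Delta-x\partial_x+(u_1-y)\partial_y$. Put

$$\chi_0:=x^{2m+5}\mathrm e^{-x^2}\int_0^y\mathrm e^{-s^2}\mathrm ds,\qquad\chi:=\chi_0\mathbf 1_{\{x>0\}}\in C^{2m+4},\qquad r:=u_2\,(x-\varepsilon L^{m+2}\chi_0).$$

Choose $\varepsilon>0$ so that $\varepsilon|L^{m+2}\chi_0|$ and $\varepsilon|\partial_yL^{m+1}\chi_0|$ are everywhere at most $|x|/3$.

Let $f:=(0,\mathbf 1_{\{x>0\}})$. Then $L^f=L$ and $r(\cdot,f)=x^+-\varepsilon L^{m+2}\chi$. Up to functions of $x$ alone, we have $h_f^k=\varepsilon L^{m+1-k}\chi$ for $0\le k\le m+1$, and $h_f^{m+2}=-\varepsilon G_f\chi$. In particular,

$$\psi_f^0=(\varepsilon\partial_yL^{m+1}\chi,\ x-\varepsilon L^{m+2}\chi_0).$$

For $x>0$, the action $(0,1)$ is the unique maximizer of $u\cdot\psi_f^0$. For $x<0$, the maximizers are $(0,0)$ and $(1,0)$, and $\psi_f^1,\dots,\psi_f^{m+1}$ vanish. So $f$ is $m$-discount optimal.

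Let $f'$ equal $(1,0)$ for $x<0$ and $f$ elsewhere. Then $\delta_0=\dots=\delta_{m+1}=0$, and

$$\delta_{m+2}=-\varepsilon\mathbf 1_{\{x<0\}}\int_0^\infty\mathrm e^{-t}P_t\partial_y\chi\,\mathrm dt ,$$

which is negative for $x<0$. ∎

## 7. Concluding remarks

For the models (1.1) under Assumptions 2.1, 2.2, and 2.3, the sensitive discount criteria of [16] reach Blackwell optimality at a finite order. One order works for all such models of a given dimension. It is $n-1$ for linear systems and doubly exponential in $n$ in general. Proposition 6.2 shows that neither part of Assumption 2.3 can be omitted.

Our bounds place the lower and upper limits of $n^{-1}\log_2\log_2m^*(n)$ between $1/26$ and $1$. We have not determined the exact rate, nor the growth of the order when the drift is nonlinear and $\sigma$ is constant. The condition on $a$ in Assumption 2.2 was used only in Proposition 5.2, so Theorem 5.1 holds without it for every model that is not decoupled.
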